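\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\def\mcA{\mathcal{A}}
\def\mcB{\mathcal{B}}
\def\mcC{\mathcal{C}}
\def\mcP{\mathcal{P}}
\def\LS{\mathrm{LS}}

\title{Best possible approximations for maximizing social welfare among EF1 allocations with two types of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing indivisible items among $n$ agents, each having one of two non-negative additive utility functions,
so that the allocation is envy-free up to one item and its utilitarian social welfare is as large as possible.
For normalized functions, the best ratios known so far are $2$ for general $n$ and $\frac 53$ for $n = 3$;
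for unnormalized functions they are $n$ and $2$, respectively.
We give a polynomial-time algorithm for any number of agents whose ratio is $\frac 43$ for normalized functions and $2$ for unnormalized functions.
For three agents with normalized functions we obtain the ratio $\frac 65 + \epsilon$, in time polynomial in the input size and $1/\epsilon$.
Unless P $=$ NP, these results are the best possible:
the ratio $\frac 43$ cannot be lowered for any fixed $n \ge 4$, the ratio $2$ cannot be lowered for any fixed $n \ge 3$,
and the term $\epsilon$ cannot be removed.
\end{abstract}

\section{Introduction}
We determine how well the maximum utilitarian social welfare of a fair allocation of indivisible items can be approximated
when there are two types of agents and fairness means envy-freeness up to one item.
The problem was studied by Ma et al.~\cite{MCC25}, whose main result is a $2$-approximation algorithm for normalized utility functions.

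An instance consists of a set $M$ of $m$ items, $p \ge 1$ agents of the {\em first type} and $q \ge 1$ agents of the {\em second type}, with $n = p + q$.
The first type has the utility function $u$ and the second type has the utility function $v$.
Both are {\em additive} and are specified by a non-negative rational value for each item.
They are {\em normalized} if $u(M) = v(M) = 1$; we say {\em unnormalized} when this is not required.
An {\em allocation} $(\mcA; \mcB) = (A_1, \ldots, A_p; B_1, \ldots, B_q)$ lists pairwise disjoint bundles of items,
the $A_i$ for the first type and the $B_j$ for the second.
It is {\em complete} if the bundles cover $M$, and its {\em (utilitarian social) welfare} is $\sum_i u(A_i) + \sum_j v(B_j)$.

For $w \in \{u, v\}$ and $D \subseteq M$, we write
\[
w^-(D) = w(D) - \max_{g \in D} w(g), \quad \mbox{with } w^-(\emptyset) = 0.
\]
An agent with utility function $w$ and bundle $D'$ {\em envies} the owner of $D$ if $w(D') < w(D)$, and {\em strongly envies} her if $w(D') < w^-(D)$.
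An allocation without strong envy is {\em envy-free up to one item} (EF1).
Thus $(\mcA; \mcB)$ is EF1 if and only if each of its $n$ bundles $D$ satisfies
\begin{equation}
\label{eq:ef1}
u^-(D) \le \min_i u(A_i) \quad \mbox{and} \quad v^-(D) \le \min_j v(B_j).
\end{equation}

The problem USW-EF1 asks for an EF1 allocation of maximum welfare.
We let $OPT$ be this maximum and $SOL$ be the welfare of the allocation an algorithm returns.
An {\em $\alpha$-approximation algorithm} runs in polynomial time and always returns an EF1 allocation with $OPT \le \alpha \cdot SOL$.

\subsection{Related work}
The notion of EF1 goes back to Lipton et al.~\cite{LMM04} and Budish~\cite{B11}.
The {\em envy-cycle elimination} (ECE) algorithm of \cite{LMM04} extends any EF1 allocation to a complete one in polynomial time.

When the number of types is unrestricted, Barman et al.~\cite{BBS20} gave an $O(\sqrt n)$-approximation algorithm for USW-EF1 with normalized functions.
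Aziz et al.~\cite{AHM23} proved NP-hardness results and solved the problem in pseudo-polynomial time for fixed $n$.
Bu et al.~\cite{BLL25} gave an $n$-approximation algorithm for unnormalized functions and a fully polynomial-time approximation scheme (FPTAS) for two agents.
They also proved, for fixed $n \ge 3$, that it is NP-hard to achieve a ratio below $\frac{4n}{3n+1}$ for normalized functions,
or below $\lfloor \frac{1 + \sqrt{4n-3}}2 \rfloor$ for unnormalized functions.
The first bound uses two types of agents.
The second uses two types when $n = 3$ and three types for larger $n$.

For two types of agents, Ma et al.~\cite{MCC25} obtained the ratio $2$ for any $n$ with normalized functions.
For $n = 3$ they obtained the ratio $\frac 53$ with normalized functions and the best possible ratio $2$ with unnormalized functions.
They left open the gap between $\frac{4n}{3n+1}$ and their ratios, even when one of the types consists of a single agent.
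Instances with two types have also been studied under other objectives,
for example maximin shares~\cite{SG25} and balanced allocations that are EF1 and Pareto optimal~\cite{KM26}.

\subsection{Our contribution and organization of the paper}
We close this gap for every $n \ge 3$, and we do the same for unnormalized functions; see Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\begin{tabular}{ll|cc|cc}
 & & \multicolumn{2}{c|}{previous} & \multicolumn{2}{c}{this paper}\\
functions & agents & ratio & hardness & ratio & hardness\\
\hline
normalized & $n \ge 4$ & $2$~\cite{MCC25} & $< 4n/(3n+1)$~\cite{BLL25} & $4/3$ & $< 4/3$\\
normalized & $n = 3$ & $5/3$~\cite{MCC25} & $< 6/5$~\cite{BLL25} & $6/5 + \epsilon$ & $\le 6/5$\\
unnormalized & $n \ge 4$ & $n$~\cite{BLL25} & $< 4n/(3n+1)$~\cite{BLL25} & $2$ & $< 2$
\end{tabular}
\caption{USW-EF1 with two types of agents. The hardness columns give the ratios that are NP-hard to achieve for each fixed $n$.}
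\label{tab:results}
\end{table}

Our main result, proved in Section~\ref{sec:main}, is a polynomial-time algorithm for any $p$ and $q$ that guarantees
\[
SOL \ge \frac 12 \Big( OPT + \min\{u(M), v(M)\} \Big).
\]
Both ratios $\frac 43$ and $2$ follow from this inequality.
Section~\ref{sec:three} gives the $(\frac 65 + \epsilon)$-approximation algorithm for three agents with normalized functions,
Section~\ref{sec:hard} gives the matching lower bounds, and Section~\ref{sec:concl} lists two remaining questions.

The $2$-approximation of \cite{MCC25} for general $n$ is analyzed against a bound that holds for all allocations, fair or not.
No such analysis can give a constant below $2$.
To see this, take $k \ge 2$, $p = 1$ and $q = k+1$, with $k$ items of values $(u, v) = (\frac 1k, \frac 1{k^2})$ and one item of values $(0, 1 - \frac 1k)$.
The maximum welfare is $2 - \frac 1k$, but an EF1 allocation gives the first agent at most one item, so $OPT \le 1 + \frac 1k$.

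We therefore compare directly with an optimal EF1 allocation, in two steps.
We first show that, once the two types are suitably named, it is enough to prevent strong envy {\em towards the first type};
all other strong envy can be removed afterwards at no loss.
We then show that the useful items of the first type in an optimal allocation can be split into two parts,
either of which can be shared fairly within that type while the second type needs only $\frac 35$ of its former minimum utility.
This slack absorbs all rounding errors in a dynamic program, which is why no $\epsilon$ appears in the ratios $\frac 43$ and $2$.

The plan of relaxing one side of the EF1 constraints and repairing it later is that of the two-agent FPTAS of Bu et al.~\cite{BLL25}.
The item preference order and the notation $X$, $Y$, $\Delta$ are taken from \cite{MCC25},
and the way we share items within the first type is due to Barman et al.~\cite{BEL24}.
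Other known tools are credited where they are used.

\section{A $\frac 43$-approximation for normalized functions and a $2$-approximation for unnormalized functions}
\label{sec:main}
The functions in this section need not be normalized.
An item with $u(g) = v(g) = 0$ can be given to anyone at the end, so we assume there is none.
We fix a partition $M = X \cup Y$ with $u(g) \ge v(g)$ on $X$ and $u(g) \le v(g)$ on $Y$.
The following facts are immediate from the definition of $w^-$, and we use them without further mention:
\begin{itemize}
\parskip=0pt
\item $w^-(D) \le w(D \setminus g)$ for every item $g$, and $w^-(D') \le w^-(D)$ whenever $D' \subseteq D$;
\item $v^-(D) \le u^-(D)$ if $D \subseteq X$, and $u^-(D) \le v^-(D)$ if $D \subseteq Y$.
\end{itemize}

We decide which type is the first by {\em list scheduling}~\cite{Gra66}.
Given $T \subseteq M$, start with $k$ empty bundles and add the items of $T$ in input order, each to a bundle of currently least $w$-value.
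Denote the resulting partition by $\LS(T, w, k)$ and the least $w$-value of its bundles by $\ell(T, w, k)$.

\begin{lemma}
\label{lem:ls}
Every bundle $D$ of $\LS(T, w, k)$ satisfies $w^-(D) \le \ell(T, w, k) \le w(D)$.
If $T' \subseteq T$, then $\ell(T', w, k) \le \ell(T, w, k)$.
\end{lemma}
\begin{proof}
A non-empty bundle had the least value just before it received its last item, and the least value never decreases.
This gives the first claim.

For the second, run the two processes side by side, with the process for $T'$ adding the value $0$ for each item of $T \setminus T'$.
Suppose that its sorted vector of bundle values is coordinatewise at most the one for $T$.
The next step increases the first coordinates of the two vectors by some $a'$ and $a$ with $a' \le a$, and then sorts them again.
Both operations preserve the coordinatewise inequality, so the claim follows by induction.
\end{proof}

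The triples $(X, u, p)$ and $(Y, v, q)$ play symmetric roles so far.
Exchanging them if necessary, we assume in this section and the next that
\begin{equation}
\label{eq:orient}
\ell(X, u, p) \ge \tau_0, \quad \mbox{where } \tau_0 = \ell(Y, v, q).
\end{equation}

The {\em preference order} lists the items by non-increasing ratio $u(g)/v(g)$, the ratio being $\infty$ if $v(g) = 0$.
The {\em $v$-order} lists them by non-increasing $v(g)$.
Ties are broken by the input order in both.
A {\em suffix} of a set $D$ consists of its last $k$ items in the preference order, for some $k \ge 0$.

The {\em surplus} of a set $D$ is $\Delta(D) = u(D) - v(D)$.
For $\mcA = (A_1, \ldots, A_p)$, let
\[
S(\mcA) = \bigcup_i A_i, \quad \Delta(\mcA) = \Delta(S(\mcA)), \quad \mu(\mcA) = \min_i u(A_i), \quad \tau(\mcA) = \max_i v^-(A_i).
\]
A complete allocation $(\mcA; \mcB)$ has welfare $v(M) + \Delta(\mcA)$, and any allocation has at most this welfare.
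For the analysis we fix an optimal EF1 allocation $(\mcA^*; \mcB^*)$ and put
\[
S^* = S(\mcA^*) \cap X, \quad \Delta^* = \Delta(S^*), \quad \tau^* = \min_j v(B^*_j).
\]
Since the items of $Y$ have non-positive surplus, and by Eq.~(\ref{eq:ef1}),
\begin{equation}
\label{eq:opt}
OPT \le v(M) + \Delta^* \quad \mbox{and} \quad v^-(A^*_i \cap X) \le \tau^* \mbox{ for all } i.
\end{equation}

\begin{definition}
\label{def:semi}
An allocation $(\mcA; \mcC)$ is {\em semi-EF1} if no agent strongly envies an agent of the first type,
that is, $u^-(A_i) \le \mu(\mcA)$ for all $i$ and $v(C_j) \ge \tau(\mcA)$ for all $j$.
It is a {\em candidate} if in addition $S(\mcA) \subseteq X$.
The {\em surplus} of the candidate is $\Delta(\mcA)$.
\end{definition}

Subsections~\ref{sec:aux} and~\ref{sec:repair} turn any candidate into a complete EF1 allocation without losing surplus.
Subsection~\ref{sec:half} finds a candidate of surplus at least $\frac 12 \Delta^*$.

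\subsection{Two auxiliary procedures}
\label{sec:aux}
The first procedure is the ECE algorithm~\cite{LMM04}, which needs only cycles of length two when there are two types.
Its effect on the surplus was observed for three agents in \cite[Section 4.2]{MCC25}.

\begin{lemma}
\label{lem:ece}
Let $(\mcA; \mcB)$ be an EF1 allocation in which all items of $Y$ are allocated.
A complete EF1 allocation of welfare at least $v(M) + \Delta(\mcA)$, denoted $\mathrm{ECE}(\mcA; \mcB)$, can be computed in polynomial time.
\end{lemma}
\begin{proof}
While there is an unallocated item $g$, necessarily in $X$, choose $s$ minimizing $u(A_s)$ and $t$ minimizing $v(B_t)$.
If $v(A_s) \le v(B_t)$, then nobody envies the owner of $A_s$, and we add $g$ to $A_s$.
Otherwise, if $u(B_t) \le u(A_s)$, then nobody envies the owner of $B_t$, and we add $g$ to $B_t$.
Either step preserves EF1 and does not decrease $\Delta(\mcA)$.

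In the remaining case $u(B_t) > u(A_s)$ and $v(A_s) > v(B_t)$, and we swap the two bundles.
Both owners gain and the collection of bundles is unchanged, so Eq.~(\ref{eq:ef1}) still holds.
Also $\Delta(\mcA)$ increases, because $\Delta(B_t) > \Delta(A_s)$.
An agent can move to a strictly better bundle at most $n-1$ times while the collection is unchanged,
so fewer than $n^2$ swaps occur in a row.
\end{proof}

The second procedure, {\sc Algo1}, is given one family of bundles that are not too large and another whose bundles are not too small.
The two families may share items.
It returns a family with both properties.

\begin{algorithm}[ht]
\caption{{\sc Algo1}$(w, c, \mcP, \mcC)$ for merging two families of bundles}
{\bf Input:} $w \in \{u, v\}$, a number $c \ge 0$, pairwise disjoint sets $\mcP = (P_1, \ldots, P_k)$ and pairwise disjoint sets $\mcC = (C_1, \ldots, C_k)$,
with $w^-(P_j) \le c \le w(C_j)$ for all $j$.

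{\bf Output:} Pairwise disjoint sets $(B_1, \ldots, B_k)$.
\begin{algorithmic}[1]
\State Set $B_j = P_j$ for all $j$;
\While{($w(B_j) < c$ for some $j$)}
\State let $g$ be the last item of $C_j \setminus B_j$ in the preference order;
\State move $g$ into $B_j$, removing it from the set $B_h$ that contains it, if any;
\EndWhile
\State return $(B_1, \ldots, B_k)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:merge}
{\sc Algo1} makes at most $m$ moves, and its output has the following properties.
\begin{enumerate}
\parskip=0pt
\item[(i)] $\bigcup_j P_j \subseteq \bigcup_j B_j$, and for every $j$, $B_j \subseteq P_j \cup C_j$ and $w^-(B_j) \le c \le w(B_j)$.
\item[(ii)] If $B_j \not\subseteq P_j$ and $x$ is the last item moved into $B_j$, then $w(B_j \setminus x) < c$,
and each of $B_j$ and $B_j \setminus x$ is a disjoint union of a suffix of $C_j$ and a subset of $P_j$.
\end{enumerate}
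\end{lemma}
\begin{proof}
The item $g$ exists because $w(B_j) < c \le w(C_j)$.
An item of $C_j$ can be moved only into $B_j$, so once it is there it stays.
Hence every item is moved at most once.
Right after a move into $B_j$ we have $w^-(B_j) \le w(B_j \setminus g) < c$, and removing items does not increase $w^-$.
So $w^-(B_j) \le c$ holds throughout, and the rest of (i) is clear.

For (ii), the value of $B_j$ was below $c$ just before $x$ arrived, and afterwards $B_j$ only lost items.
When $x$ arrived, all items of $C_j$ that follow $x$ in the preference order were in $B_j$, and they stay there, as does $x$.
These include every item moved into $B_j$ earlier, since items are moved into $B_j$ in reverse preference order.
All other items of $B_j$ therefore come from $P_j$.
\end{proof}

\subsection{Turning a candidate into a complete EF1 allocation}
\label{sec:repair}
By Lemma~\ref{lem:ece}, it suffices to reach an EF1 allocation in which all of $Y$ is allocated.
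The procedure {\sc Algo2} repeatedly builds bundles for the second type that contain all available items of $Y$.
If the first type strongly envies one of these bundles, it takes a minimal envied subset $Z$ of that bundle, a device of Chaudhury et al.~\cite{CKM21}.
In return it gives up a set $W$ that has smaller surplus and is large enough for an agent of the second type.
We will show that this happens at most once for each such agent.

\begin{algorithm}[ht]
\caption{{\sc Algo2} for a complete EF1 allocation}
{\bf Input:} A candidate $(\mcA; \mcC)$ in an instance satisfying Eq.~(\ref{eq:orient}).

{\bf Output:} A complete EF1 allocation.
\begin{algorithmic}[1]
\If{($\mu(\mcA) < \tau_0$)}
\State $\mcA' = $ {\sc Algo1}$(u, \tau_0, \mcA, \LS(X, u, p))$;
\State return $\mathrm{ECE}(\mcA'; \LS(Y, v, q))$; \label{line:ret1}
\EndIf
\Loop
\State $\mu = \mu(\mcA)$, $\tau = \tau(\mcA)$, $\mcP = \LS(Y \setminus S(\mcA), v, q)$, and $\ell = \ell(Y \setminus S(\mcA), v, q)$;
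\If{($\tau \le \ell$)}
\State return $\mathrm{ECE}(\mcA; \mcP)$; \label{line:ret2}
\EndIf
\State $\mcB = $ {\sc Algo1}$(v, \tau, \mcP, \mcC)$;
\If{($u^-(B_j) \le \mu$ for all $j$)}
\State return $\mathrm{ECE}(\mcA; \mcB)$; \label{line:ret3}
\EndIf
\State choose $j$ with $u^-(B_j) > \mu$, and let $x$ be the last item moved into $B_j$; \label{line:exch}
\State find an inclusion-minimal $Z \subseteq B_j \setminus x$ with $u(Z) > \mu$;
\State choose $s$ with $u(A_s) = \mu$;
\If{($v(A_s) \ge \tau$)}
\State $W = A_s$, and then $A_s = Z$; \label{line:ex1}
\Else
\State choose $i$ with $v^-(A_i) = \tau$, and $f \in A_i$ maximizing $u(f)$;
\State $W = A_i \setminus f$, and then $A_i = Z$ and $A_s = A_s \cup \{f\}$; \label{line:ex2}
\EndIf
\State $C_j = W$, and $C_h = B_h$ for all $h \ne j$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:repair}
Assume Eq.~(\ref{eq:orient}).
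Given a candidate $(\mcA; \mcC)$, {\sc Algo2} returns in polynomial time a complete EF1 allocation of welfare at least $v(M) + \Delta(\mcA)$.
\end{theorem}
\begin{proof}
Suppose first that $\mu(\mcA) < \tau_0$.
The call of {\sc Algo1} is valid, because $u^-(A_i) \le \mu(\mcA) < \tau_0 \le \ell(X, u, p)$ for all $i$.
By Lemma~\ref{lem:merge}(i), $S(\mcA) \subseteq S(\mcA') \subseteq X$, so $\Delta(\mcA') \ge \Delta(\mcA)$, and
\[
v^-(A'_i) \le u^-(A'_i) \le \tau_0 \le u(A'_i) \quad \mbox{for all } i.
\]
By Lemma~\ref{lem:ls}, every bundle $D$ of $\LS(Y, v, q)$ satisfies $u^-(D) \le v^-(D) \le \tau_0 \le v(D)$.
So the allocation passed to ECE in Line~\ref{line:ret1} is EF1 and allocates all of $Y$, and Lemma~\ref{lem:ece} applies.

Now suppose that $\mu(\mcA) \ge \tau_0$.
We show that $\Delta(\mcA)$ never decreases, and that at the start of every iteration
\begin{equation}
\label{eq:inv}
(\mcA; \mcC) \mbox{ is a semi-EF1 allocation} \quad \mbox{and} \quad \max\{\tau, \tau_0\} \le \mu.
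\end{equation}
This holds in the first iteration, since $S(\mcA) \subseteq X$ gives $v^-(A_i) \le u^-(A_i) \le \mu$.
In later iterations $S(\mcA)$ may contain items of $Y$.
Consider an iteration at whose start Eq.~(\ref{eq:inv}) holds.
By Lemma~\ref{lem:ls}, $\ell \le \tau_0 \le \mu$.

{\em The two exits.}
If $\tau \le \ell$, then $v^-(A_i) \le \ell$ and $u^-(A_i) \le \mu$ for all $i$, and $u^-(P_j) \le v^-(P_j) \le \ell \le \mu$ for all $j$.
So $(\mcA; \mcP)$ is EF1 in Line~\ref{line:ret2}.
Otherwise $v^-(P_j) \le \ell < \tau \le v(C_j)$ for all $j$, so $\tau > 0$ and the call of {\sc Algo1} is valid.
By Lemma~\ref{lem:merge}(i), the bundles of $\mcB$ avoid $S(\mcA)$, cover $Y \setminus S(\mcA)$, and satisfy $v^-(B_j) \le \tau \le v(B_j)$.
Hence $(\mcA; \mcB)$ is EF1 if Line~\ref{line:ret3} is reached.
At both exits all of $Y$ is allocated, and Lemma~\ref{lem:ece} applies.

{\em The exchange.}
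Suppose that Line~\ref{line:exch} is reached.
Then $B_j \not\subseteq Y$, as otherwise $u^-(B_j) \le v^-(B_j) \le \tau \le \mu$.
So $x$ exists, and by Lemma~\ref{lem:merge}(ii),
\begin{equation}
\label{eq:bad}
u(B_j \setminus x) \ge u^-(B_j) > \mu \quad \mbox{and} \quad v(B_j \setminus x) < \tau.
\end{equation}
Thus $Z$ exists, and by its minimality
\begin{equation}
\label{eq:Z}
u^-(Z) \le \mu < u(Z) \quad \mbox{and} \quad v(Z) < \tau.
\end{equation}
We claim that
\begin{equation}
\label{eq:W}
u(W) \le \mu \quad \mbox{and} \quad v(W) \ge \tau.
\end{equation}
This is clear in Line~\ref{line:ex1}.
In Line~\ref{line:ex2}, the bundles before the update satisfy $v(A_s) < \tau = v^-(A_i)$, so $i \ne s$ and $A_i \ne \emptyset$.
Then $u(W) = u^-(A_i) \le \mu$ and $v(W) \ge v^-(A_i) = \tau$, as claimed.
In this case we also have
\[
u^-(A_s \cup \{f\}) \le \mu \le u(A_s \cup \{f\}) \quad \mbox{and} \quad v^-(A_s \cup \{f\}) \le v(A_s) < \tau.
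\]

In either case, after the update the $n$ bundles are pairwise disjoint,
each bundle $D$ of the first type satisfies $u^-(D) \le \mu \le u(D)$ and $v^-(D) \le \tau$, and each $C_h$ satisfies $v(C_h) \ge \tau$.
So $\mu$ does not decrease, $\tau$ does not increase, and Eq.~(\ref{eq:inv}) is preserved.
By Eqs.~(\ref{eq:Z}) and~(\ref{eq:W}), $\Delta(Z) > \mu - \tau \ge \Delta(W)$, so $\Delta(\mcA)$ increases.

{\em The number of exchanges.}
Call a set $D$ {\em safe} if $\varphi(D) \le 0$, where $\varphi = \tau u - \mu v$.
In an iteration with an exchange we have $0 < \tau \le \mu$, so every subset of $Y$ is safe.
The items with $\varphi(g) > 0$ are those with $u(g)/v(g) > \mu/\tau$, and they come first in the preference order.
It follows that a suffix of a safe set is safe:
either it has no item with $\varphi(g) > 0$, or all the omitted items have $\varphi(g) > 0$.

By Lemma~\ref{lem:merge}(ii) and the additivity of $\varphi$, the set $B_h$ is therefore safe whenever $C_h$ is safe.
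For the same reason, if $C_j$ were safe, then $B_j \setminus x$ would be safe, contradicting Eq.~(\ref{eq:bad}).
So $C_j$ is not safe before the update, whereas its replacement $W$ is safe by Eq.~(\ref{eq:W}).
Finally, a safe set remains safe when $\mu$ increases or $\tau$ decreases.
Each exchange thus increases the number of safe sets among $C_1, \ldots, C_q$, and there are at most $q$ exchanges.
\end{proof}

\subsection{Producing a candidate with half of the surplus}
\label{sec:half}
For a set $S = \{s_1, s_2, \ldots\}$ listed in the $v$-order, define
\[
\theta(S) = v(s_{p+1}) + v(s_{2p+1}) + v(s_{3p+1}) + \cdots,
\]
where the sum runs over the indices not exceeding $|S|$.
The next lemma shows that a utility of $\theta(S)$ for each agent of the second type is enough to let the first type have $S$.
The construction is that of Barman et al.~\cite[Theorem 3]{BEL24}; we repeat it to read off the bound.

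\begin{lemma}
\label{lem:balanced}
Any $S \subseteq M$ can be partitioned in polynomial time into $\mcA = (A_1, \ldots, A_p)$ such that $u^-(A_i) \le \mu(\mcA)$ for all $i$ and $\tau(\mcA) \le \theta(S)$.
\end{lemma}
\begin{proof}
Append dummy items of value zero until $p$ divides $|S|$.
Cut $S$ into consecutive blocks of $p$ items in two ways, once in the $v$-order and once by non-increasing $u$-value.
Regard each item as an edge joining its $v$-block to its $u$-block.
This gives a $p$-regular bipartite multigraph, which decomposes in polynomial time into $p$ perfect matchings.
We take these as $A_1, \ldots, A_p$, so each bundle has exactly one item from each block.

The item of $A_i$ in the $(k+1)$-st $v$-block has $v$-value at most $v(s_{kp+1})$, so $v^-(A_i) \le \theta(S)$.
The item of $A_i$ in the $(k+1)$-st $u$-block has $u$-value at most that of the item of $A_h$ in the $k$-th $u$-block, so $u^-(A_i) \le u(A_h)$ for all $h$.
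Deleting the dummy items changes none of these quantities.
\end{proof}

\begin{lemma}
\label{lem:half}
There is a set $S \subseteq S^*$ with $\Delta(S) \ge \frac 12 \Delta^*$ and $\theta(S) \le \frac 35 \tau^*$.
\end{lemma}
\begin{proof}
Cut $S^*$, in the $v$-order, into consecutive blocks $G_0, G_1, \ldots$ of $p$ items each.
The last non-empty block may be shorter, and all later blocks are empty.
Let $b_k$ be the $v$-value of the first item of $G_k$, or $0$ if $G_k = \emptyset$.
We claim that
\begin{equation}
\label{eq:blocks}
b_k \le \frac{\tau^*}k \ \mbox{ for } k \ge 1, \quad \mbox{and} \quad \sum_{k \ge 2} b_k \le \tau^*.
\end{equation}
If $G_k \ne \emptyset$, then one of the $p$ sets $A^*_i \cap X$ contains at least $k+1$ of the first $kp+1$ items of $S^*$.
Hence $k b_k \le v^-(A^*_i \cap X) \le \tau^*$ by Eq.~(\ref{eq:opt}).
Next, $p\, b_k \le v(G_{k-1})$, and no $p$ items of $S^*$ have a total $v$-value above $v(G_0)$.
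Therefore
\[
p \sum_{k \ge 2} b_k \le v(S^*) - v(G_0) \le \sum_{i=1}^p v^-(A^*_i \cap X) \le p \tau^*,
\]
which proves Eq.~(\ref{eq:blocks}).

We divide the blocks into two groups.
The {\em load} of a group is the sum of $b_k$ over its blocks with $k \ge 2$.
Start with $\{G_0, G_2\}$ and $\{G_1, G_3, G_4\}$, whose loads are at most $\frac 12 \tau^*$ and $\frac 7{12} \tau^*$.
For $k = 5, 6, \ldots$, add $G_k$ to a group of least load.
By Eq.~(\ref{eq:blocks}), the new load of that group is at most
\[
\frac{\tau^* - b_k}2 + b_k \le \frac{\tau^*}2 + \frac{\tau^*}{10} = \frac 35 \tau^*.
\]
So both final loads are at most $\frac 35 \tau^*$.

Let $S$ be the union of the blocks in one group.
Its first block is $G_0$ or $G_1$, and only its last non-empty block can be short.
Hence the items in positions $p+1, 2p+1, \ldots$ of $S$ are exactly the first items of its non-empty blocks $G_k$ with $k \ge 2$, and $\theta(S)$ equals the load.
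The two groups partition $S^*$, so one of them has surplus at least $\frac 12 \Delta^*$.
\end{proof}

To search for such a set we need an estimate of $\tau^*$.
Define
\[
\Gamma = \left\{ \tfrac 12 \cdot 1.04^k \cdot v(g) \ : \ g \in M, \ v(g) > 0, \ k \in \mathbb{Z}_{\ge 0}, \ 1.04^k \le 2m \right\},
\]
a set of $O(m \log m)$ positive rationals of polynomial size.

\begin{lemma}
\label{lem:guess}
If $\tau^* > 0$ and $\frac 12 < \beta \le 0.9$, then some $c \in \Gamma$ satisfies $\beta \tau^* \le c \le 1.04\, \beta \tau^*$.
\end{lemma}
\begin{proof}
Let $g$ be an item of largest $v$-value in a bundle $B^*_j$ with $v(B^*_j) = \tau^*$, so that $v(g) \le \tau^* \le m\, v(g)$.
The sequence $\frac 12 \cdot 1.04^k \cdot v(g)$ starts below $\beta \tau^*$.
Its first term that reaches $\beta \tau^*$ is at most $1.04\, \beta \tau^* \le m\, v(g)$, and hence belongs to $\Gamma$.
\end{proof}

Given $c > 0$, let $\delta = \frac c{100m}$, and let $v^\uparrow(g)$ and $v^\downarrow(g)$ be $v(g)$ rounded up and down to a multiple of $\delta$.
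We extend both functions additively to sets.
Let $\theta^\uparrow(S)$ be the sum defining $\theta(S)$ with each term rounded up in this way.
For all $S, D \subseteq M$,
\begin{equation}
\label{eq:round}
\theta(S) \le \theta^\uparrow(S) \le \theta(S) + \frac c{100} \quad \mbox{and} \quad v(D) - \frac c{100} \le v^\downarrow(D) \le v(D).
\end{equation}
The surplus is never rounded.

The next definition describes a set $S$ together with enough other items to give each agent of the second type a utility of $c$.
It uses single items, pairs, and bundles filled up with small items, as is common in maximin share algorithms (see, e.g., \cite{GMT19}).

\begin{definition}
\label{def:plan}
Let $d(g) = 0$ if $v(g) \ge c$, and $d(g) = \frac 32 c - v^\downarrow(g)$ otherwise.
A {\em $c$-plan} is a tuple $(S, H, Q, F)$ of pairwise disjoint item sets such that
\begin{enumerate}
\parskip=0pt
\item $S \subseteq X$, $v(g) \ge \frac c2$ for all $g \in Q$, and $v(g) < \frac c2$ for all $g \in F$;
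\item $\theta^\uparrow(S) \le c$;
\item $2|H| + |Q| = 2q$;
\item $v^\downarrow(F) \ge \sum_{h \in H} d(h)$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:sound}
From a $c$-plan $(S, H, Q, F)$, a candidate of surplus $\Delta(S)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
By Condition 3, $|Q|$ is even.
Split $Q$ into pairs; each pair has $v$-value at least $c$.
Then, for each $h \in H$ in turn, start a bundle with $h$ and add unused items of $F$ until its $v$-value is at least $c$.

If $v(h) \ge c$, nothing is added.
Otherwise the finished bundle has $v$-value below $\frac 32 c$, so the added items are worth less than $\frac 32 c - v(h) \le d(h)$.
By Condition 4 and induction, the unused items of $F$ are thus worth at least $d(h) \ge c - v(h)$ when the turn of $h$ comes, so its bundle can be finished.

We obtain $|H| + \frac 12 |Q| = q$ disjoint subsets $C_1, \ldots, C_q$ of $M \setminus S$ with $v(C_j) \ge c \ge \theta(S)$.
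Together with the partition of $S$ from Lemma~\ref{lem:balanced}, they form a candidate.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $\tau^* > 0$, then for some $c \in \Gamma$ there is a $c$-plan with $\Delta(S) \ge \frac 12 \Delta^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:guess}, choose $c \in \Gamma$ with $0.62\, \tau^* \le c \le 0.65\, \tau^*$, and take $S$ from Lemma~\ref{lem:half}.
By Eq.~(\ref{eq:round}),
\[
\theta^\uparrow(S) \le \Big(\frac{0.6}{0.62} + 0.01\Big) c < c
\quad \mbox{and} \quad
v^\downarrow(B^*_j) \ge \Big(\frac 1{0.65} - 0.01\Big) c > \frac 32 c \ \mbox{ for all } j.
\]
The bundles $B^*_j$ are disjoint from $S$, and we treat each of them as follows.
If it has an item of $v$-value at least $c$, put one such item into $H$.
Otherwise, if it has two items of $v$-value at least $\frac c2$, put two such items into $Q$.
Otherwise, put an item $h$ of largest $v$-value into $H$ and all its other items into $F$.
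In the last case these other items have $v$-values below $\frac c2$, and $v^\downarrow(B^*_j \setminus h) > \frac 32 c - v^\downarrow(h) = d(h)$.

Each bundle contributes $2$ to $2|H| + |Q|$ and a non-negative amount to $v^\downarrow(F) - \sum_{h \in H} d(h)$.
Hence all four conditions hold.
\end{proof}

\begin{lemma}
\label{lem:dp}
For a given $c$, one can find a $c$-plan maximizing $\Delta(S)$, or decide that no $c$-plan exists, with $O(m^6)$ arithmetic operations.
\end{lemma}
\begin{proof}
Scan the items in the $v$-order, and either skip the current item or put it into one of $S, H, Q, F$, as Condition 1 permits.
The {\em state} of a partial assignment is the integer vector
\[
\Big( |S|, \quad \frac{\theta^\uparrow(S)}\delta, \quad 2|H| + |Q|, \quad \frac{v^\downarrow(F) - \sum_{h \in H} d(h)}\delta \Big).
\]
The next state depends only on the current state and the choice for the current item.
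In particular, putting $g$ into $S$ adds $v^\uparrow(g)$ to $\theta^\uparrow(S)$ if $|S|$ was a positive multiple of $p$, and adds nothing otherwise.

We discard states whose second coordinate exceeds $c/\delta = 100m$.
The first and third coordinates are at most $2m$, and the fourth lies in $[-150m^2, 50m^2]$, so there are $O(m^5)$ states.
After each item we keep, for each reachable state, one partial assignment of largest $\Delta(S)$.
Conditions 2--4 can be read from the final state.
\end{proof}

\subsection{The complete algorithm}
The case $\tau^* = 0$ needs one more candidate.
Let $S_0$ consist of all items of $X$ with $v(g) = 0$, together with $p$ items of largest surplus among the other items of $X$ (all of them, if there are fewer than $p$).
Then $\theta(S_0) = 0$.
So the partition of $S_0$ from Lemma~\ref{lem:balanced}, with empty bundles for the second type, is a candidate.
If $\tau^* = 0$, then by Eq.~(\ref{eq:opt}) each set $A^*_i \cap X$ has at most one item of positive $v$-value.
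Hence
\begin{equation}
\label{eq:zero}
\Delta(S_0) \ge \Delta^* \quad \mbox{if } \tau^* = 0.
\end{equation}

\begin{algorithm}[ht]
\caption{{\sc Approx3} for any number of agents}
{\bf Input:} An instance with two types of agents.

{\bf Output:} A complete EF1 allocation.
\begin{algorithmic}[1]
\State Name the two types so that Eq.~(\ref{eq:orient}) holds;
\State record the candidate obtained from $S_0$;
\For{(each $c \in \Gamma$)}
\State find a $c$-plan maximizing $\Delta(S)$, if there is one, by Lemma~\ref{lem:dp};
\State record the candidate obtained from it by Lemma~\ref{lem:sound};
\EndFor
\State return the output of {\sc Algo2} on a recorded candidate of largest surplus.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For any number of agents of two types, {\sc Approx3} returns in polynomial time a complete EF1 allocation with
\[
SOL \ge \frac 12 \Big( OPT + \min\{u(M), v(M)\} \Big).
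\]
In particular, it is a $\frac 43$-approximation algorithm for normalized functions and a $2$-approximation algorithm for unnormalized functions.
\end{theorem}
\begin{proof}
The dynamic programs take $O(m^7 \log m)$ operations in total, on numbers of polynomial size,
and the other steps take polynomial time by Lemmas~\ref{lem:balanced} and~\ref{lem:sound} and Theorem~\ref{thm:repair}.

Some recorded candidate has surplus at least $\frac 12 \Delta^*$, by Eq.~(\ref{eq:zero}) if $\tau^* = 0$ and by Lemma~\ref{lem:complete} otherwise.
By Theorem~\ref{thm:repair} and Eq.~(\ref{eq:opt}), the output is complete and EF1, and
\begin{equation}
\label{eq:main}
SOL \ge v(M) + \frac 12 \Delta^* \ge \frac 12 \big( OPT + v(M) \big).
\end{equation}
This gives the stated inequality and the ratio $2$.
For normalized functions $OPT \le u(M) + v(M) = 2$, so $SOL \ge \frac 12 (OPT + 1) \ge \frac 34 OPT$.
\end{proof}

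\section{A $(\frac 65 + \epsilon)$-approximation for three agents with normalized functions}
\label{sec:three}
In this section $n = 3$, $u(M) = v(M) = 1$, and $0 < \epsilon < 1$ is a given rational.
We keep the notation of Section~\ref{sec:main} and the assumption in Eq.~(\ref{eq:orient}).
Thus $OPT \le 1 + \Delta^*$ and $\Delta^* \le u(S^*) \le 1$.
The analysis has two cases, and the final algorithm does not need to know which of them occurs.

\subsection{Case 1: $\tau^* = 0$ or $\Delta^* \le \frac 12 + \epsilon$}
\begin{lemma}
\label{lem:case1}
In Case 1, the output of {\sc Approx3} satisfies $OPT \le (\frac 65 + \epsilon) SOL$.
Moreover, every instance with $(p, q) = (2, 1)$ belongs to Case 1.
\end{lemma}
\begin{proof}
If $\tau^* = 0$, then the output is optimal by Eq.~(\ref{eq:zero}) and Theorem~\ref{thm:repair}.
If $\Delta^* \le \frac 12 + \epsilon$, then by Eq.~(\ref{eq:main}),
\[
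\frac{OPT}{SOL} \le \frac{1 + \Delta^*}{1 + \Delta^*/2} \le \frac{6 + 4\epsilon}{5 + 2\epsilon} \le \frac 65 + \epsilon.
\]
If $(p, q) = (2, 1)$, then $\tau_0 = v(Y)$.
Normalization and Eq.~(\ref{eq:orient}) give
$\Delta^* \le \Delta(X) = -\Delta(Y) \le v(Y) \le \ell(X, u, 2) \le \frac 12$.
\end{proof}

\subsection{Case 2: $\tau^* > 0$ and $\Delta^* > \frac 12 + \epsilon$}
By Lemma~\ref{lem:case1} we now have $(p, q) = (1, 2)$.
Hence $\theta(S) = v^-(S)$ for every $S$, and $v^-(S^*) \le \tau^*$.
A candidate is simply an allocation $(S; C_1, C_2)$ with $S \subseteq X$ and $v(C_1), v(C_2) \ge v^-(S)$.
We will find one of surplus at least $\frac 23 \Delta^*$.

\begin{lemma}
\label{lem:third}
In Case 2 there is a set $S \subseteq S^*$ with $\Delta(S) \ge \frac 23 \Delta^*$ such that $|S| = 2$ or $v^-(S) \le \frac 56 \tau^*$.
\end{lemma}
\begin{proof}
If $|S^*| \le 2$, take $S = S^*$.
Otherwise list $S^* = \{s_1, s_2, \ldots\}$ in the $v$-order, and let $R = v^-(S^*) \le \tau^*$.
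We partition $S^*$ into three groups such that deleting any one group leaves a set $S$ with $|S| = 2$ or $v^-(S) \le \frac 56 R$.
Deleting a group of least surplus then proves the lemma.

If $v(s_2) > \frac 12 R$, the groups are $\{s_1\}$, $\{s_2\}$ and the rest.
Deleting $s_1$ or $s_2$ leaves $v^-(S) = R - v(s_2) < \frac 12 R$, and deleting the rest leaves two items.

If $v(s_2) \le \frac 12 R$, group the items by their index modulo $3$.
We have
\[
\gamma = v(s_3) + v(s_6) + v(s_9) + \cdots \ge \frac 13 \big(R - v(s_2)\big) \ge \frac 16 R.
\]
Deleting the group of $s_3$ reduces $v^-$ by $\gamma$.
Deleting the group of $s_2$ reduces it by $v(s_2) + v(s_5) + v(s_8) + \cdots \ge \gamma$.
Deleting the group of $s_1$ makes $s_2$ the first item, and so reduces it by $v(s_2) + v(s_4) + v(s_7) + \cdots \ge \gamma$.
\end{proof}

When $|S| = 2$ there may be no slack between $v^-(S)$ and $\tau^*$, so the remaining items must be divided without rounding.
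We use a trimming rule for {\sc Subset-Sum} in the manner of Kellerer et al.~\cite{KMP03}.

\begin{lemma}
\label{lem:trim}
Given $T \subseteq M$, one can compute in time polynomial in the input size and $1/\epsilon$ a list $L(T)$ of subsets of $T$ with the following property:
if a closed interval of length at least $\epsilon$ contains the $v$-value of some subset of $T$, then it contains the $v$-value of a member of $L(T)$.
\end{lemma}
\begin{proof}
Start with the list containing only $\emptyset$.
For each $g \in T$ in turn, append $D \cup \{g\}$ for every current member $D$.
Then, as long as three members have values $y_1 \le y_2 \le y_3 \le y_1 + \epsilon$, delete the middle one.
All values lie in $[0, 1]$, so $O(1/\epsilon)$ members remain after each item.

We prove the property by induction on the set of processed items.
Let $I$ be a closed interval of length at least $\epsilon$, and let $D$ be a set of processed items with $v(D) \in I$.
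Apply the induction hypothesis to $D$ and $I$ if $g \notin D$, and to $D \setminus g$ and $I - v(g)$ otherwise.
This shows that the enlarged list has a value in $I$.
A deletion preserves this, because an interval containing $y_2$ but neither $y_1$ nor $y_3$ has length less than $\epsilon$.
\end{proof}

\begin{algorithm}[ht]
\caption{{\sc Approx4} for three agents with normalized functions}
{\bf Input:} Three agents of two types with normalized functions, and $0 < \epsilon < 1$.

{\bf Output:} A complete EF1 allocation.
\begin{algorithmic}[1]
\State Name the two types and record candidates as in {\sc Approx3};
\If{($p = 1$)}
\For{(each $c \in \Gamma$)}
\State among the allocations $(S; C_1, C_2)$ with $S \subseteq X$ and $\theta^\uparrow(S) \le c \le \min_j v^\downarrow(C_j)$, record one maximizing $\Delta(S)$, if any exists; \label{line:dp}
\EndFor
\For{(each $S \subseteq X$ with $|S| = 2$, and each $C \in L(M \setminus S)$)}
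\State record $(S; C, M \setminus (S \cup C))$ if it is a candidate; \label{line:pair}
\EndFor
\EndIf
\State return the output of {\sc Algo2} on a recorded candidate of largest surplus.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:three}
For three agents of two types with normalized functions, {\sc Approx4} returns a complete EF1 allocation with $OPT \le (\frac 65 + \epsilon) SOL$,
in time polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
Line~\ref{line:dp} is carried out by dynamic programming as in Lemma~\ref{lem:dp}.
The state consists of $|S|$, $\theta^\uparrow(S)/\delta$, and $\min\{v^\downarrow(C_j), c\}/\delta$ for $j = 1, 2$, each an integer between $0$ and $100m$.
With Lemma~\ref{lem:trim}, this gives the running time.
The allocations recorded in Line~\ref{line:dp} are candidates by Eq.~(\ref{eq:round}), so the output is complete and EF1 by Theorem~\ref{thm:repair}.

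All candidates of {\sc Approx3} are recorded, so in Case 1 the proof of Lemma~\ref{lem:case1} applies unchanged.
In Case 2, let $S$ be the set from Lemma~\ref{lem:third}.
We show that a candidate of surplus at least $\Delta(S)$ is recorded.

Suppose that $v^-(S) \le \frac 56 \tau^*$.
By Lemma~\ref{lem:guess}, some $c \in \Gamma$ satisfies $0.9\, \tau^* \le c \le 0.94\, \tau^*$.
By Eq.~(\ref{eq:round}),
\[
\theta^\uparrow(S) \le \Big(\frac{25}{27} + 0.01\Big) c < c
\quad \mbox{and} \quad
v^\downarrow(B^*_j) \ge \Big(\frac 1{0.94} - 0.01\Big) c > c \ \mbox{ for } j = 1, 2.
\]
So $(S; B^*_1, B^*_2)$ is among the allocations considered in Line~\ref{line:dp}.

Suppose instead that $|S| = 2$.
Then $v^-(S) \le \frac 12 v(S)$ and $v(S) \le v(S^*) = u(S^*) - \Delta^* < \frac 12 - \epsilon$.
Hence the interval
\[
I = \big[\, v^-(S), \ 1 - v(S) - v^-(S) \,\big]
\]
has length at least $1 - 2v(S) > \epsilon$.
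The sets $B^*_1$ and $B^*_2$ are disjoint subsets of $M \setminus S$, each of $v$-value at least $\tau^* \ge v^-(S)$, so $v(B^*_1) \in I$.
By Lemma~\ref{lem:trim}, some $C \in L(M \setminus S)$ has $v(C) \in I$.
Then both $C$ and $M \setminus (S \cup C)$ have $v$-value at least $v^-(S)$, and Line~\ref{line:pair} records a candidate of surplus $\Delta(S)$.

Theorem~\ref{thm:repair} now gives $SOL \ge 1 + \frac 23 \Delta^*$.
Since $\Delta^* \le 1$, this is at least $\frac 56 (1 + \Delta^*) \ge \frac 56 OPT$.
\end{proof}

\section{Instances to show that the ratios are the best possible}
\label{sec:hard}
Our lower bounds follow the approach of Bu et al.~\cite{BLL25}, in which one agent faces $n-1$ identical agents
and can keep her valuable items only if the others solve a {\sc Partition} instance.
For $n = 3$, the hardness of ratios below $\frac 65$ (normalized) and below $2$ (unnormalized) is already proved in \cite{BLL25}.
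We add two ingredients.
When $n \ge 4$, single large items can carry almost all the utility of the second type without causing strong envy, which raises the gap to $\frac 43$.
When $n = 3$, one small item makes the gap strictly larger than $\frac 65$.

\begin{theorem}
\label{thm:hard}
Unless $\mathrm{P} = \mathrm{NP}$, USW-EF1 with one agent of one type and $n-1$ agents of the other has no $\alpha$-approximation algorithm in any of the following cases,
where $n$ and $\alpha$ are fixed:
\begin{enumerate}
\parskip=0pt
\item the functions are normalized, $n \ge 4$, and $\alpha < \frac 43$;
\item the functions are normalized, $n = 3$, and $\alpha \le \frac 65$;
\item the functions are unnormalized, $n \ge 3$, and $\alpha < 2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The NP-complete problem {\sc Partition}~\cite{GJ79} asks, given positive integers $r_1, \ldots, r_k$ with an even sum $2T$, whether some of them sum to $T$.
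Let $K$ and $N$ be positive integer constants to be chosen below, and put
\[
V = 4T + \tfrac 12 + (n-3)NT, \qquad t = \frac TV < \frac 14.
\]
We construct an instance with $p = 1$, $q = n-1$ and the following items:
\begin{center}
\begin{tabular}{r|cccc}
 & $x_1, x_2$ & $e_i$ $(1 \le i \le k)$ & $y$ & $z_i$ $(1 \le i \le n-3)$\\
\hline
$u$ & $K/2$ & $0$ & $0$ & $0$\\
$V \cdot v$ & $T$ & $r_i$ & $1/2$ & $NT$
\end{tabular}
\end{center}
Here $u(M) = K$ and $v(M) = 1$, so the instance is normalized when $K = 1$.

Suppose the answer to {\sc Partition} is yes.
Give $\{x_1, x_2\}$ to the agent of the first type.
Divide the items $e_i$ equally between two agents of the second type, add $y$ to one of their bundles, and give one item $z_i$ to each remaining agent.
The agent of the first type envies nobody.
Every other agent has utility at least $t$, and every bundle $D$ has $v^-(D) \le t$.
So the allocation is EF1, and $OPT \ge K + 1 - 2t$.

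Suppose the answer is no, and consider any EF1 allocation.
If $\{x_1, x_2\} \subseteq A_1$, then every agent of the second type has utility at least $t$.
At least two of these agents hold no item $z_i$.
For each of the two, the integers $r_i$ of her items $e_i$ sum to at least $T - \frac 12$, and hence to at least $T$.
This solves the {\sc Partition} instance, a contradiction.
So $A_1$ contains at most one of $x_1$ and $x_2$.
The welfare is at most $\frac K2 + 1 - t$ if it contains one, and at most $1$ if it contains neither.
Thus $OPT \le \frac K2 + 1 - t$.

An $\alpha$-approximation algorithm therefore decides {\sc Partition}, provided that for every input
\[
\alpha < \frac{K + 1 - 2t}{K/2 + 1 - t}.
\]
For $K = 1$ the right-hand side is $\frac{4 - 4t}{3 - 2t}$.
If $n \ge 4$, then $t < 1/N$, so this exceeds any given $\alpha < \frac 43$ when $N$ is large enough.
If $n = 3$, it exceeds $\frac 65$ because $t < \frac 14$.
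Finally, for general $K$ the right-hand side is at least $\frac{2K}{K+2}$, which exceeds any given $\alpha < 2$ when $K$ is large enough.
\end{proof}

\section{Conclusion}
\label{sec:concl}
Together with the FPTAS of \cite{BLL25} for $n = 2$, our results determine the approximability of USW-EF1 with two types of agents for every number of agents, assuming P $\ne$ NP.
For normalized functions, the ratio $\frac 65$ can be approached but not attained when $n = 3$, and the best ratio is $\frac 43$ when $n \ge 4$.
For unnormalized functions, the best ratio is $2$ when $n \ge 3$.

Two questions remain.
First, our hard instances have a single agent of one type, so better ratios may be possible when the sizes $p$ and $q$ are prescribed and both are at least two.
Second, {\sc Approx3} is much slower than the greedy $2$-approximation algorithm of \cite{MCC25}.
By Theorem~\ref{thm:repair}, any faster method of finding a candidate of surplus at least $\frac 12 \Delta^*$ could replace the dynamic program.

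\end{document}
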